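\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}

\title{Optimal Selling Boundaries under Capital Gains Taxes\\
with Repurchases and Several Stocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"uhn, Surya, and Ulbricht determined when a risk neutral investor should sell a
Black--Scholes stock under a linear capital gains tax if she may trade only once. We
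solve the finite horizon problem without this restriction. The investor may buy and sell
finitely many stocks any finite number of times under the exact tax basis. Prices are
exponential L\'evy processes with finite mean, and the interest rate is positive. Losses
earn tax credits and wash sales are allowed, whereas borrowing and short sales are not.
Each stock has a continuous, possibly infinite, selling boundary for the ratio of price
to purchasing price, with an explicit terminal value. Smooth fit holds if the stock has
unbounded variation. Up to a critical horizon, one sale per lot is optimal among all
strategies. Beyond it, proceeds are reinvested in a stock that depends only on the time to
maturity, and the boundaries yield strategies that come arbitrarily close to the optimal
value. For a single stock, the boundary is the maximum of the one-sale boundary and the
purchasing price.
\end{abstract}

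\section{Introduction}

A tax that is levied only on realized gains makes every sale a decision about the timing
of a payment. What this decision is worth depends on what can be done with the proceeds.
If they can be put into stocks again, the new shares come with timing options of their
own, and all present and future sales have to be optimized together.

K\"uhn, Surya, and Ulbricht~\cite{KSU} study the case in which the proceeds must stay in
the bank account. For a risk neutral holder of one Black--Scholes stock, their main
result (Theorem~2.2 there) gives a continuous, increasing selling boundary, its limit at
maturity, and smooth fit. They allow only one sale because, under the exact tax basis,
repeated trading turns the list of all purchasing prices into a state variable. In their
Remark~2.3, they argue informally that a repurchase is of no use if the boundary lies
above the purchasing price. For the opposite case they appeal to a ban on wash sales.

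Repeated trading has been approached in several ways. Constantinides~\cite{Con} showed
that losses should be realized at once and gains deferred, in a model in which a position
can be offset by short sales. Ostrov and Wong~\cite{OW} optimize the initial allocation
of an investor who follows this rule. Tax timing with different short-term and long-term
rates or with transaction costs is studied by Dammon and Spatt~\cite{DS} and by Dai, Lei,
Liu, and Yang~\cite{DLLY}. Cadenillas and Pliska~\cite{CP} maximize the long-run growth
rate of an investment in one stock that is repeatedly sold and bought back. For the
average tax basis, Ben Tahar, Soner, and Touzi~\cite{BST} and Bian, Chen, Dai, and
Qian~\cite{BCDQ} characterize the value of the Merton problem as a viscosity solution.
For the exact tax basis in discrete time, there are numerical methods and bounds
\cite{DK,DU,HIW}, an existence theory under limited use of losses due to Dimitrov and
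K\"uhn~\cite{DiK}, and a convex programming approach to selling granted shares due to
Schaller, Cederberg, and Boyd~\cite{SCB}. Many of these papers cover risk aversion, which
we do not. We are not aware of an earlier solution of the problem of~\cite{KSU} with
repeated trading, even for one Black--Scholes stock.

We keep the investor and the tax rule of~\cite{KSU}, but admit repurchases, partial
sales, and a free choice of the shares to be sold. There may be several dependent stocks,
each an exponential L\'evy process with finite mean. Theorem~\ref{thm} shows that the
continuous boundary, an explicit terminal condition, and (under unbounded variation)
smooth fit all carry over. It also determines what should be bought and when. Monotonicity
of the boundary survives for one stock but can fail for two. In the model of~\cite{KSU},
the one-sale rule turns out to be optimal among all strategies \emph{if and only if} its
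boundary starts at or above the purchasing price. In the remaining case, we express the
value through the running minimum of the stock (Proposition~\ref{one}).

With tax credits, after-tax wealth is linear in the strategy (cf.\ K\"uhn~\cite{Ku}). For
a risk neutral investor, the problem therefore splits into one stopping problem per lot.
These problems are coupled through the value of one unit of cash, which is an unknown
function of the time to maturity. We describe this function as a least supersolution, as
is customary in impulse control (see Christensen~\cite{Ch}). The key step is to prove that
it is \emph{log-convex}. The two-phase structure of the solution and the continuity of the
boundaries, for which monotonicity is not available, both rest on this property. For the
American put in exponential L\'evy models, continuity of the boundary and smooth fit were
studied by Lamberton and Mikou~\cite{LM1,LM2}. Probabilistic proofs of Lipschitz
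continuity of stopping boundaries for diffusions were given by De Angelis and
Stabile~\cite{DAS}. We do not use these results.

Section~\ref{sec:main} sets up the trading problem and states the results.
Section~\ref{sec:method} collects the tools for stopping problems with a log-convex value
of cash, and Section~\ref{sec:proofs} contains the proofs.

\section{Formulation of the Trading Problem and Main Results}\label{sec:main}

Let $(\Omega,\F,(\F_t)_{t\ge0},\PP)$ carry the augmented filtration of a $d$-dimensional
L\'evy process $(L^1,\dots,L^d)$. The stock prices are $X^i=X^i_0Y^i$ with $X_0^i>0$ and
$Y^i=\exp(L^i)$. We assume only that the means are finite, so that
\[
\E[Y^i_t]=e^{\mu_it}\qquad\text{for some }\mu_i\in\mathbb{R}.
\]
The tax rate is $\alpha\in(0,1)$ and the interest rate is $r>0$. As in~\cite{KSU},
interest is taxed continuously, and cash grows at the rate $\rho:=(1-\alpha)r$. A share
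that was bought at price $P>0$ and is sold at price $x$ yields
\[
x-\alpha(x-P)=P\,\ell(x/P),\qquad\text{where }\ell(z):=(1-\alpha)z+\alpha .
\]
We write $\T_s$ for the set of stopping times with values in $[0,s]$ and put
\[
m:=\max_i\mu_i,\qquad \lo:=(1-\alpha)\max(r,m),\qquad \hi:=\max(\rho,m).
\]
Note that $0<\rho\le\lo\le\hi$. The letter $s$ denotes the time to maturity.

A \emph{lot} is a number of shares of one stock with a common purchasing price. At
time~$0$, the investor owns cash $k_0\ge0$ and finitely many lots. Lot $j$ consists of
$n_j$ shares of stock $i_j$ bought at price $P_j$. Fix a maturity $T\in(0,\infty)$. A
\emph{strategy} trades at stopping times $0=\tau_0\le\tau_1\le\dots\le T$, where almost
surely $\tau_n=T$ for large $n$. At $\tau_n$, the investor sells
$\F_{\tau_n}$-measurable fractions of her lots and spends $\F_{\tau_n}$-measurable parts
of her cash on new lots. Cash and share holdings must stay nonnegative. At $T$ everything
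is sold, and the resulting cash is denoted by $W$. The problem is to find
\begin{equation}\label{problem}
\mathcal V:=\sup\E[W],
\end{equation}
where the supremum runs over all strategies.

Call a continuous function $a$ on $[0,S]$ or on $[0,\infty)$ a \emph{supersolution} if
$a(0)=1$, the function $s\mapsto e^{-\rho s}a(s)$ is nondecreasing, and
\begin{equation}\label{super}
\E\big[a(s-\tau)\,\ell(Y^i_\tau)\big]\le a(s)
\qquad\text{for all $i$, all $s$ in the domain, and all $\tau\in\T_s$.}
\end{equation}
If cash is valued by $a$, this says that neither a deposit nor a purchase followed by a
sale yields an expected profit.

\begin{prop}\label{cash}
There is a unique supersolution $c$ on $[0,\infty)$ that lies below every supersolution
on the domain of the latter. The function $c$ is log-convex, and the right derivative
$\lambda$ of $\log c$ satisfies $\lo=\lambda(0)\le\lambda(s)\le\hi$ for all $s\ge0$.
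\end{prop}

For $s\ge0$ and $z>0$, define
\begin{equation}\label{wv}
w_i(s,z):=\sup_{\tau\in\T_s}\E\big[c(s-\tau)\,\ell(zY^i_\tau)\big],\qquad
v_i(s,z):=\sup_{\tau\in\T_s}\E\big[e^{\rho(s-\tau)}\ell(zY^i_\tau)\big].
\end{equation}
The second problem is the \emph{one-sale problem}. In the Black--Scholes model, the value
function of~\cite{KSU} is $V(t,x)=P_0\,v_1(T-t,x/P_0)$. In the following theorem, which is
our main result, $(0,\infty]$ has the order topology, a positive number divided by zero is
$\infty$, and $\inf\emptyset=\infty$.

\begin{theorem}\label{thm}
In the model above, the following holds.
\begin{itemize}
\item[(a)] There are continuous functions $B_i:(0,\infty)\to[1,\infty]$ and
$\beta_i:(0,\infty)\to(0,\infty]$ such that, for $s,z>0$,
\[
w_i(s,z)=c(s)\ell(z)\iff z\le B_i(s),\qquad
v_i(s,z)=e^{\rho s}\ell(z)\iff z\le\beta_i(s).
\]
They satisfy the terminal conditions
\[
B_i(0+)=\frac{\alpha\max(r,m)}{(\mu_i-\lo)^+},\qquad
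\beta_i(0+)=\frac{\alpha r}{(\mu_i-\rho)^+}.
\]
One has $B_i(s)=\infty$ if and only if $c(s)\ge e^{\mu_is}$. If $\mu_i\le\rho$, then
$\beta_i\equiv\infty$. Otherwise, $\beta_i$ is finite, nonincreasing, and locally
Lipschitz on $(0,\infty)$.

\item[(b)] If $L^i$ has unbounded variation, then $w_i(s,\cdot)$ and $v_i(s,\cdot)$ are
continuously differentiable for every $s>0$. In particular,
$\partial_zw_i(s,B_i(s))=(1-\alpha)c(s)$ whenever $B_i(s)<\infty$.

\item[(c)] The critical horizon $s^*:=\inf\{s>0\mid\min_i\beta_i(s)<1\}$ is infinite if
$m\le\rho$, positive and finite if $\rho<m<r$, and zero if $m\ge r$. Moreover,
\begin{align*}
&c(s)=e^{\rho s},\quad w_i(s,\cdot)=v_i(s,\cdot),\quad B_i(s)=\beta_i(s)
 &&\text{for }0<s\le s^*,\\
&c(s)>e^{\rho s},\quad\lambda(s)>\rho,\quad\min_iB_i(s)=1
 &&\text{for }s>s^*.
\end{align*}

\item[(d)] The value of problem~\eqref{problem} is
\begin{equation}\label{value}
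\mathcal V=k_0\,c(T)+\sum_jn_jP_j\,w_{i_j}\big(T,X_0^{i_j}/P_j\big).
\end{equation}
For every $\eps>0$, the following rules define a strategy $\pi^\eps$.
\begin{itemize}
\item[1.] An initial lot of stock $i$ with purchasing price $P$ is sold at the first time
$t<T$ with $X^i_t\le P\,B_i(T-t)$, or at $T$ if there is no such time.
\item[2.] Cash that becomes available at a time $t$ with $T-t\le s^*$ stays in the bank
account until maturity.
\item[3.] Cash that becomes available at a time $t$ with $T-t>s^*$ is spent at once on
the first stock $i$ with $B_i(T-t)=1$. This lot is sold at the first time $t'\in(t,T)$
with $(1+\eps)X^i_{t'}\le X^i_t\,B_i(T-t')$, or at $T$ if there is no such time.
\end{itemize}
Its terminal wealth $W^\eps$ satisfies
\begin{equation}\label{epsopt}
\E[W^\eps]\ge\exp\big(-\eps\hi Te^{\hi T}\big)\,\mathcal V .
\end{equation}
If $T\le s^*$, then $\pi^\eps$ buys nothing, does not depend on $\eps$, and is optimal.
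\end{itemize}
\end{theorem}

With $b(t)=P_0\beta_1(T-t)$, the assertions on $v_i$ and $\beta_i$ contain Theorem~2.2
of~\cite{KSU} for $\alpha,r>0$. The assertions on $c$, $w_i$, and $B_i$ concern repeated
trading. They show in particular that the dependence between the stocks does not affect
the value. For $T>s^*$, a newly bought lot sits exactly on its selling boundary, and the
tolerance $\eps$ keeps the number of trades finite. We do not claim that the supremum
in~\eqref{problem} is attained in this case.

\begin{rem}[Other tax bases]
The first-in-first-out rule prescribes a particular choice of lots, and the average basis
amounts to selling the same fraction of all lots of a stock. Hence neither rule allows
more than $\mathcal V$. If the investor starts with cash only or with a single lot only,
then $\pi^\eps$ never holds two lots and always sells a lot as a whole. It then produces
the same wealth under all three rules. For such initial positions, Theorem~\ref{thm}(d)
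therefore holds under these tax bases as well.
\end{rem}

For a single stock the solution is more explicit. We drop the index $i$.

\begin{prop}\label{one}
Let $d=1$ and $\mu>\rho$.
\begin{itemize}
\item[(i)] One has $B=\max(\beta,1)$. In particular, $B$ is finite, nonincreasing, and
locally Lipschitz on $(0,\infty)$.
\item[(ii)] Let $X$ be a geometric Brownian motion with positive volatility, and let the
investor start with one share and no cash. The optimal one-sale rule is optimal among all
strategies if and only if $\beta(T)\ge1$, that is, $T\le s^*$. For $T>s^*$ and $z\ge1$,
\begin{equation}\label{minimum}
w(T,z)=\E\Big[M^{1-\alpha}\,v\Big(s^*,\frac{zY_{T-s^*}}{M}\Big)\Big],
\qquad M:=1\wedge\min_{t\le T-s^*}zY_t .
\end{equation}
For $z\le1$, one has $w(T,z)=\ell(z)w(T,1)$.
\end{itemize}
\end{prop}

Thus, with one stock, the rule of Constantinides~\cite{Con} applies until time $T-s^*$,
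and the rule of~\cite{KSU} applies afterwards. Since $s^*<\infty$, this holds even for
$\rho<\mu<r$: if maturity is far enough away, the investor buys a stock that she would
reject in the absence of taxes. For $\mu\ge r$, one has $s^*=0$ and $v(0,\cdot)=\ell$, so
that no free boundary remains in~\eqref{minimum}.

\begin{rem}[The boundaries need not be monotone]\label{example}
Let $d=2$ and $Y^1_t=e^{\mu_1t}$ with $\mu_1>r$, so that $s^*=0$. Let $Y^2$ be a geometric
Brownian motion with a fixed positive volatility and $\mu_2<\mu_1$. By
Theorem~\ref{thm}(a), $B_2(0+)>1$. Since $c(s)\ge\ell(e^{\mu_1s})$, also $B_2(s)=\infty$
for large $s$. We claim that $B_2(s)=1$ for some $s\in(0,2]$ if $\mu_2$ is close to
$\mu_1$.

Otherwise $B_1=1$ on $(0,2]$. Started from cash with $T=2$, the strategy $\pi^\eps$ then
buys and holds stock~1, and \eqref{epsopt} gives $c(2)=\ell(e^{2\mu_1})$. On the other
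hand, the investor can buy stock~2 and make a wash sale at time~$1$ if $Y_1^2<1$. By the
identity $\ell(y)\ell(y')-\ell(yy')=\alpha(1-\alpha)(1-y)(y'-1)$, her expected wealth is
\[
\ell(e^{2\mu_2})+\alpha(1-\alpha)(e^{\mu_2}-1)\,\E[(1-Y^2_1)^+].
\]
This exceeds $\ell(e^{2\mu_1})$ for $\mu_2$ close to $\mu_1$, which is a contradiction.
Hence $B_2$ is not monotone. The argument also shows that the risky stock with the smaller
mean is bought at some intermediate horizon, but neither at short nor at long ones.
\end{rem}

\section{Method of solution}\label{sec:method}

In this section, we fix one stock and omit its index. Let $\varsigma^2$ be the Gaussian
coefficient and $\nu$ the L\'evy measure of $L$. The finite mean implies
$\int_{x>1}e^x\nu(dx)<\infty$ and $\E[\sup_{t\le S}Y_t]<\infty$ for all $S$. This follows
from \cite[Theorems~25.3 and~25.18]{Sato} after removing the jumps below $-1$. As
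$e^{-\mu t}Y_t$ is a martingale, we have
\begin{equation}\label{dynkin}
\E[\varphi(\tau)Y_\tau]=\varphi(0)+\E\int_0^\tau(\varphi'(t)+\mu\varphi(t))Y_t\,dt
\end{equation}
for bounded stopping times $\tau$ and deterministic $\varphi\in C^1$. In addition,
$e^{-qt}\ell(zY_t)$ is a supermartingale for every $q\ge\hi$.

The first lemma compares the expected gain from holding the stock with the expected
holding time, uniformly over all stopping times.

\begin{lem}\label{compare}
There is a finite nondecreasing function $\kappa$ on $(0,\infty)$ with $\kappa(0+)=1$
such that
\begin{equation}\label{kappa}
\E\int_0^\tau Y_t\,dt\le\kappa(S)\,\E[\tau]\qquad\text{for all }\tau\in\T_S.
\end{equation}
Moreover, for every $S$ there is a constant $C$ such that, for $\tau\in\T_S$ and
$0<s\le t\le S$,
\begin{equation}\label{conseq}
\E[\tau\,\ell(Y_\tau)]\le C\,\E[\tau],\qquad
\E[Y_t1_{\{\tau>t\}}]\le\frac Cs\,\E[\tau\wedge s].
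\end{equation}
\end{lem}

\begin{proof}
Let $\eps>0$. Take a convex $C^2$ function $g$ with $g=0$ on $(0,1]$ and $g'=1$ on
$[1+\eps,\infty)$. Then $y\le1+\eps+g(y)$. The generator of $Y$ applied to $g$ is
\[
\mu yg'(y)+\tfrac12\varsigma^2y^2g''(y)
+\int\big(g(ye^x)-g(y)-y(e^x-1)g'(y)\big)\,\nu(dx).
\]
The integrand is at most $y|e^x-1|$ because $0\le g'\le1$. For $|x|\le1$, it is also
bounded by a constant times $yx^2$, because $g''$ has compact support. Hence the whole
expression is at most $C_\eps y$ for some $C_\eps>0$. Put
$I(t):=\E\int_0^{\tau\wedge t}Y_u\,du$. By It\^o's formula, localization, and Fatou's
lemma, $\E[g(Y_{\tau\wedge t})]\le C_\eps I(t)$. Since $g\ge0$, we get, for almost all $t$,
\[
I'(t)=\E[Y_t1_{\{\tau>t\}}]\le(1+\eps)\PP(\tau>t)+C_\eps I(t).
\]
Gronwall's inequality yields \eqref{kappa} with
$\kappa(S):=\inf_{\eps>0}(1+\eps)e^{C_\eps S}$.

The first bound in \eqref{conseq} follows from \eqref{kappa} and \eqref{dynkin} with
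$\varphi(t)=t$. For the second, note that for $u\le t$,
\[
\E[Y_t1_{\{\tau>t\}}]\le\E[Y_t1_{\{\tau>u\}}]\le e^{|\mu|S}\,\E[Y_u1_{\{\tau>u\}}].
\]
Integrate over $u\in[0,s]$ and apply \eqref{kappa} to $\tau\wedge s$.
\end{proof}

As in~\cite{KSU}, one can pass from the terminal payoff to a running payoff. Together with
Lemma~\ref{compare}, this gives, for $q>0$ and $\tau\in\T_s$,
\begin{align}
\E[e^{-q\tau}\ell(zY_\tau)]-\ell(z)
&=\E\int_0^\tau e^{-qt}\big((1-\alpha)(\mu-q)zY_t-\alpha q\big)\,dt\notag\\
&\le\big((1-\alpha)(\mu-q)^+z\,\kappa(s)-\alpha qe^{-qs}\big)\,\E[\tau].\label{running}
\end{align}

We treat both problems in \eqref{wv} at once. Let $a$ be a continuous log-convex function
on $[0,\infty)$ with $a(0)=1$. Assume that the right derivative of $\log a$ equals $q>0$
at zero and never exceeds $\hi$. The two cases of interest are $a(s)=e^{\rho s}$ with
$q=\rho$ and, once Proposition~\ref{cash} is proved, $a=c$ with $q=\lo$. Set
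\[
w^a(s,z):=\sup_{\tau\in\T_s}\E[a(s-\tau)\ell(zY_\tau)].
\]

\begin{lem}\label{standard}
The function $w^a$ is continuous on $[0,\infty)\times(0,\infty)$ and convex in $z$, and
\begin{equation}\label{timelip}
w^a(s,z)\le w^a(s+h,z)\le e^{\hi h}w^a(s,z),\qquad h\ge0.
\end{equation}
The process $(w^a(s-t,zY_t))_{t\le s}$ is a supermartingale. The first time at which it
equals $a(s-t)\ell(zY_t)$ is optimal for $w^a(s,z)$.
\end{lem}

\begin{proof}
In $z$, the function $w^a(s,z)$ is a supremum of affine functions with slopes in
$[0,e^{\hi s}]$. The first inequality in \eqref{timelip} holds because $a$ increases. For
the second, let $\tau\in\T_{s+h}$. On $\{\tau\le s\}$, we have
$a(s+h-\tau)\le e^{\hi h}a(s-\tau)$. On $\{\tau>s\}$, we have
$a(s+h-\tau)\le e^{\hi h}e^{-\hi(\tau-s)}$ and
$\E[e^{-\hi(\tau-s)}\ell(zY_\tau)\mid\F_s]\le\ell(zY_s)$. So the expected payoff of $\tau$
is at most $e^{\hi h}$ times that of $\tau\wedge s$ at horizon $s$. This proves
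\eqref{timelip} and continuity.

The remaining assertions are a standard result of optimal stopping
\cite[Theorems~2.2 and~2.4, Corollary~2.9]{PS}. It applies on a finite horizon to every
right-continuous, quasi-left-continuous strong Markov process, provided that the gain and
value functions are continuous and the gain process has an integrable supremum. These
conditions hold for $(t,zY_t)$.
\end{proof}

For $0\le t\le s$ and $\tau\in\T_s$, put
\begin{gather*}
D_s(t):=\frac{a(s-t)}{a(s)},\qquad\Delta_s(\tau):=1-\E[D_s(\tau)],\\
J_s(\tau,z):=\E[D_s(\tau)\ell(zY_\tau)]-\ell(z),\qquad
U(s,z):=\sup_{\tau\in\T_s}J_s(\tau,z)=\frac{w^a(s,z)}{a(s)}-\ell(z)\ge0 .
\end{gather*}
The discount factor $D_s(t)$ decreases in $t$. By log-convexity, it is also nonincreasing
in $s$. From $e^{-\hi t}\le D_s(t)\le e^{-qt}$, we obtain
\begin{equation}\label{delta}
qe^{-qs}\,\E[\tau]\le\Delta_s(\tau)\le\hi\,\E[\tau].
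\end{equation}
Finally,
\begin{equation}\label{affine}
J_s(\tau,z)=(1-\alpha)z\big(\E[D_s(\tau)Y_\tau]-1\big)-\alpha\Delta_s(\tau).
\end{equation}
This yields an identity that is used in most of the proofs below:
\begin{equation}\label{scaling}
\frac{J_s(\tau,z')}{z'}=\frac{J_s(\tau,z)}{z}
+\alpha\Big(\frac1z-\frac1{z'}\Big)\Delta_s(\tau),\qquad z,z'>0.
\end{equation}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{cash}}

\emph{Step 1 (trading on a grid).} Fix $h>0$. Consider vectors $\Phi=(k;g_1,\dots,g_d)$,
where $k\ge0$ and the $g_i$ are nonnegative continuous functions on $(0,\infty)$ that are
bounded by a multiple of $\ell$. Define $\Op\Phi=(\hat k;\hat g_1,\dots,\hat g_d)$ by
\[
\hat k:=\max\Big\{e^{\rho h}k,\ \max_i\E[g_i(Y^i_h)]\Big\},\qquad
\hat g_i(z):=\max\big\{\E[g_i(zY^i_h)],\ \hat k\,\ell(z)\big\}.
\]
For the componentwise and pointwise order, $\Op$ is monotone, positively homogeneous, and
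subadditive. The same is then true of its powers. Let $\Phi_0:=(1;\ell,\dots,\ell)$ and
$\Phi_n:=\Op^n\Phi_0=(c_n;g_{n,1},\dots,g_{n,d})$. Then
\[
c_1=\max\{e^{\rho h},\ell(e^{mh})\},\qquad
g_{1,i}(z)=\max\{\ell(ze^{\mu_ih}),c_1\ell(z)\}.
\]
Since $\ell(e^{x})\ge e^{(1-\alpha)x}$, we have
$e^{\lo h}\Phi_0\le c_1\Phi_0\le\Phi_1\le e^{\hi h}\Phi_0$. Applying $\Op^n$ gives
\begin{equation}\label{gridslope}
e^{\lo h}\le c_{n+1}/c_n\le e^{\hi h}.
\end{equation}

\emph{Step 2 (log-convexity).} From $\Phi_1\ge c_1\Phi_0$, we get
$\Phi_2\ge c_1^2\Phi_0$. Taking the first entry of the maximum twice, we also get
$g_{2,i}(z)\ge\ell(ze^{2\mu_ih})$. By the Cauchy--Schwarz inequality,
$\ell(z)\ell(ze^{2\mu_ih})\ge\ell(ze^{\mu_ih})^2$. Together, these bounds show that
$\Phi_0\Phi_2\ge\Phi_1^2$ in every component and at every point. Consequently,
$\xi\Phi_0+\xi^{-1}\Phi_2\ge2\Phi_1$ for every constant $\xi>0$. This linear inequality
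propagates:
\[
\xi\Phi_n+\xi^{-1}\Phi_{n+2}\ge\Op^n(\xi\Phi_0+\xi^{-1}\Phi_2)\ge2\Phi_{n+1}.
\]
Choosing $\xi=\sqrt{c_{n+2}/c_n}$ in the first component, we obtain
$c_nc_{n+2}\ge c_{n+1}^2$.

\medskip
\emph{Step 3 (passage to the limit).} Let $c^h$ be the log-linear interpolation of the
values $c^h(nh)=c_n$. By \eqref{gridslope} and Step~2, $\log c^h$ is convex with slopes in
$[\lo,\hi]$. Along a subsequence of $h=2^{-p}$, $p\in\mathbb N$, the functions $c^h$
converge locally uniformly to a function $c$ with the same properties and $c(0)=1$. In
particular, $e^{-\rho s}c(s)$ is nondecreasing.

The recursion for $g_{n,i}$ is the backward induction for the stopping problem
\begin{equation}\label{gridstop}
g_{n,i}(z)=\max_\tau\E\big[c^h(nh-\tau)\ell(zY^i_\tau)\big],
\end{equation}
where $\tau$ takes values in $\{0,h,\dots,nh\}$. By the definition of $\Op$, we have
$g_{n,i}(1)=c_n$. Let $s$ be dyadic, let $\tau\in\T_s$, and let $\tau^h$ be $\tau$ rounded
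up to the grid. By right-continuity of $Y^i$ and Fatou's lemma,
\[
\E[c(s-\tau)\ell(Y^i_\tau)]\le\liminf_h\E[c^h(s-\tau^h)\ell(Y^i_{\tau^h})]
\le\lim_hc^h(s)=c(s).
\]
For general $s$, the left-hand side is at most $c(s')$ for every dyadic $s'>s$, because
$c$ increases. Letting $s'\downarrow s$ shows that $c$ is a supersolution.

\medskip
\emph{Step 4 (minimality).} Let $a$ be a supersolution on $[0,S]$. Suppose that
$c_j\le a(jh)$ for $j\le n$, and that $s:=(n+1)h\le S$. Then $e^{\rho h}c_n\le a(s)$. By
\eqref{gridstop} and the Markov property,
$\E[g_{n,i}(Y_h^i)]=\E[c^h(s-\tau)\ell(Y^i_\tau)]$ for some stopping time $\tau$ with
values in $\{h,\dots,s\}$. This is at most $a(s)$ by the induction hypothesis and
\eqref{super}. Hence $c_{n+1}\le a(s)$. In the limit, $c\le a$ on $[0,S]$. Uniqueness is
now clear.

Finally, let $q>\lo$. Then $q>\rho$ and $(1-\alpha)(\mu_i-q)^+<\alpha q$ for all $i$. By
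\eqref{running} with $z=1$, the function $e^{qs}$ is a supersolution on some interval
$[0,S]$ with $S>0$. Minimality gives $\lambda(0)\le q$, and so $\lambda(0)=\lo$.\qed

\subsection{Proof of Theorem~\ref{thm}}

Parts (a) and (b) are proved in the first three subsections. There we work with one stock
and the general function $a$ of Section~\ref{sec:method}.

\subsubsection{The boundary and its terminal condition}

Fix $s>0$. By \eqref{scaling}, $U(s,z)/z$ is nondecreasing in $z$. Since
$D_s(t)\le e^{-qt}$, inequality \eqref{running} shows that
\begin{equation}\label{small}
U(s,z)=0\qquad\text{if }(1-\alpha)(\mu-q)^+z\,\kappa(s)\le\alpha qe^{-qs}.
\end{equation}
As $U$ is continuous, there is a number $B(s)\in(0,\infty]$ such that $U(s,z)=0$ if and
only if $z\le B(s)$. For $a=c$, condition \eqref{super} says that $U(s,1)=0$, so
$B(s)\ge1$.

Put $f:=\alpha q/((1-\alpha)(\mu-q)^+)$. If $z<f$, then \eqref{small} and $\kappa(0+)=1$
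give $z\le B(s)$ for small $s$. If $z>f$, then
\[
J_s(s,z)=\frac{\ell(ze^{\mu s})}{a(s)}-\ell(z)
=s\big((1-\alpha)(\mu-q)z-\alpha q\big)+o(s)>0
\]
for small $s$. Thus $B(0+)=f$. The choices $q=\lo$ and $q=\rho$ give the two terminal
conditions.

By \eqref{affine}, $B(s)=\infty$ if and only if $\E[D_s(\tau)Y_\tau]\le1$ for all
$\tau\in\T_s$. With $\tau=s$, this implies $a(s)\ge e^{\mu s}$. Conversely, let
$a(s)\ge e^{\mu s}$. The log-convex function $t\mapsto D_s(t)e^{\mu t}$ is then at most
$1$ at $t=0$ and at $t=s$, and hence on $[0,s]$. Therefore
$\E[D_s(\tau)Y_\tau]\le\E[e^{-\mu\tau}Y_\tau]=1$. We have shown that
\begin{equation}\label{infinite}
B(s)=\infty\iff a(s)\ge e^{\mu s}.
\end{equation}

\subsubsection{Continuity of the boundary}

Put $\gamma:=1/B$, which takes values in $[0,\infty)$.

\medskip
\emph{Step 1 (a one-sided Lipschitz bound).} For $0<s_0<S$, we show that there is a
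constant $C$ with
\begin{equation}\label{onesided}
\gamma(s+h)\le\gamma(s)+Ch\qquad\text{for }s_0\le s<s+h\le S.
\end{equation}
Let $0<z'<z\le B(s)$ with $z$ finite. Let $\tau\in\T_{s+h}$ and $\sigma:=\tau\wedge s$.
Since $D_{s+h}\le D_s$ on $[0,s]$, we have $J_{s+h}(\sigma,z)\le J_s(\sigma,z)\le0$. By
\eqref{scaling} and \eqref{delta},
\[
\frac{J_{s+h}(\sigma,z')}{z'}\le-\alpha qe^{-qS}\Big(\frac1{z'}-\frac1z\Big)\E[\sigma].
\]
On $\{\tau>s\}$, we have $D_{s+h}(\tau)\le D_{s+h}(s)\le1$. Hence \eqref{dynkin} and
\eqref{conseq} give
\begin{align*}
\frac{J_{s+h}(\tau,z')-J_{s+h}(\sigma,z')}{z'}
&\le(1-\alpha)D_{s+h}(s)\,\E[Y_\tau-Y_\sigma]\\
&\le|\mu|\int_s^{s+h}\E[Y_t1_{\{\tau>t\}}]\,dt\le C_1h\,\E[\sigma],
\end{align*}
where $C_1>0$ depends only on $s_0$, $S$, and the model. Choose $z'$ by $1/z'=1/z+Ch$ with
$C:=C_1e^{qS}/(\alpha q)$. Adding the two estimates, we get $J_{s+h}(\tau,z')\le0$ for all
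$\tau\in\T_{s+h}$. Thus $\gamma(s+h)\le1/z+Ch$. Letting $z\uparrow B(s)$ proves
\eqref{onesided}.

\medskip
\emph{Step 2 (right-continuity).} The set $\{U=0\}$ is closed, so $\gamma$ is lower
semicontinuous. Together with \eqref{onesided}, this shows that $\gamma$ is
right-continuous. By \eqref{onesided}, the left limits exist as well, and
$B(s-)\le B(s)$.

\medskip
\emph{Step 3 (left-continuity).} Suppose that $B(s-)<z_0<z<z'<B(s)$. Choose
$\delta\in(0,s/2)$ with $B<z_0$ on $[s-2\delta,s)$, and put
\[
\theta:=\delta\wedge\inf\{t\ge0\mid zY_t\le z_0\}.
\]
By right-continuity of $Y$, we have $\theta>0$. For $s'\in(s-\delta,s)$, the optimal time
$\tau$ for $w^a(s',z)$ from Lemma~\ref{standard} satisfies $\tau\ge\theta$ and
$J_{s'}(\tau,z)\ge0$. By \eqref{scaling} and \eqref{delta},
\[
\frac{U(s',z')}{z'}\ge\frac{J_{s'}(\tau,z')}{z'}
\ge\alpha qe^{-qs}\Big(\frac1z-\frac1{z'}\Big)\E[\theta]>0 .
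\]
The lower bound does not depend on $s'$. Letting $s'\uparrow s$ gives $U(s,z')>0$, which
contradicts $z'<B(s)$. Hence $B$ is continuous.

\medskip
For $a(s)=e^{\rho s}$, the functional $J_s$ does not depend on $s$. So $U$ is
nondecreasing in $s$, and $\gamma$ is nondecreasing. By \eqref{onesided}, $\gamma$ is then
locally Lipschitz. By \eqref{infinite}, it is positive if $\mu>\rho$ and zero otherwise.
This completes the proof of~(a).

\subsubsection{Smooth-fit condition}

Suppose that the convex function $w^a(s,\cdot)$ has one-sided derivatives $p_-<p_+$ at
some $z>0$. Then, for all $y>0$,
\[
w^a(s,zy)\ge w^a(s,z)+p_-z(y-1)+(p_+-p_-)z(y-1)^+ .
\]
By Lemma~\ref{standard}, $\E[w^a(s,zY_h)]\le w^a(s+h,z)\le e^{\hi h}w^a(s,z)$. Since
$\E[Y_h-1]=O(h)$ as $h\downarrow0$, it follows that $\E[(Y_h-1)^+]=O(h)$, and hence
$\E|Y_h-1|=O(h)$. For $h=2^{-p}$, the sums
\[
\E\sum_{n<1/h}|Y_{(n+1)h}-Y_{nh}|=\E|Y_h-1|\sum_{n<1/h}e^{\mu nh}
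\]
are therefore bounded in $p$. By monotone convergence and right-continuity, $Y$ has finite
variation on $[0,1]$ almost surely, and so does $L$. Thus, if $L$ has unbounded variation,
$w^a(s,\cdot)$ is differentiable. Being convex, it is continuously differentiable. This
proves~(b).

\subsubsection{The critical horizon}

From now on, $D_s$, $\Delta_s$, and $J^i_s$ refer to $a=c$, and $J^i_s$ is formed with
stock $i$.

By (a), the set of $s>0$ with $\min_i\beta_i(s)<1$ is $(s^*,\infty)$. It is empty if
$m\le\rho$. It contains every $s$ with $\ell(e^{ms})>e^{\rho s}$, as one sees by taking
$\tau=s$ in \eqref{wv}. This inequality holds for large $s$ if $m>\rho$. It holds for all
$s>0$ if $m\ge r$, because then $\ell(e^{ms})>e^{(1-\alpha)ms}\ge e^{\rho s}$. If $m<r$,
then $\beta_i(0+)>1$ for all $i$, and so $s^*>0$.

For $s\le s^*$, we have $v_i(s,1)=e^{\rho s}$ for all $i$. So $e^{\rho s}$ is a
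supersolution up to $s^*$, and minimality gives $c(s)=e^{\rho s}$ there. Consequently,
$w_i=v_i$ and $B_i=\beta_i$ up to $s^*$. For $s>s^*$ and a suitable $i$, we have
\[
c(s)=w_i(s,1)\ge v_i(s,1)>e^{\rho s}.
\]
By log-convexity, $s\lambda(s)\ge\log c(s)$, and so $\lambda(s)>\rho$.

It remains to show that $\min_iB_i(s_1)=1$ for $s_1>s^*$. Suppose not. By continuity,
there are $z>1$ and $S>s_1$ such that $B_i\ge z$ on $[s_1,S]$ for all $i$. By
\eqref{scaling} and \eqref{delta}, there is a constant $C_1>0$ with
\begin{equation}\label{margin}
J^i_s(\tau,1)\le-C_1\E[\tau]\qquad\text{for all $i$, $s\in[s_1,S]$, and $\tau\in\T_s$.}
\end{equation}
We use this margin to construct a smaller supersolution. For
$0<\eta\le\min(1,\lambda(s_1)-\rho)$, put
\[
\tilde c(s):=c(s)\,e^{-\eta(s-s_1)^+},\qquad s\in[0,S].
\]
Since $\lambda$ is nondecreasing, so is $e^{-\rho s}\tilde c(s)$. For $s\le s_1$, the
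function $\tilde c$ inherits \eqref{super} from $c$. For $s\in(s_1,S]$ and $t\le s$,
\[
\frac{\tilde c(s-t)}{\tilde c(s)}\le D_s(t)e^{\eta t}\le D_s(t)+\eta e^St .
\]
By \eqref{margin} and \eqref{conseq}, there is a constant $C_2$, independent of $\eta$,
such that
\[
\frac{\E[\tilde c(s-\tau)\ell(Y^i_\tau)]}{\tilde c(s)}-1
\le J_s^i(\tau,1)+\eta e^S\,\E[\tau\ell(Y^i_\tau)]\le(\eta C_2-C_1)\,\E[\tau].
\]
So $\tilde c$ is a supersolution on $[0,S]$ for small $\eta$. As $\tilde c(S)<c(S)$, this
contradicts Proposition~\ref{cash}. Part~(c) is proved.

\subsubsection{Verification}

Denote the right-hand side of \eqref{value} by $H_0$.

\medskip
\emph{Step 1 (upper bound).} For any strategy, value the portfolio held at time $t$ by
\begin{equation}\label{H}
H_t:=c(T-t)\cdot\text{cash}+\sum_{\text{lots}}nP\,w_i(T-t,X^i_t/P),
\end{equation}
where a lot consists of $n$ shares of stock $i$ bought at price $P$. A sale does not
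increase $H$, because $w_i(s,z)\ge c(s)\ell(z)$. A purchase does not change $H$, because
$w_i(s,1)=c(s)$. Between $\tau_n$ and $\tau_{n+1}$, the cash term does not increase,
because $e^{-\rho s}c(s)$ is nondecreasing. The lots held in this period are
$\F_{\tau_n}$-measurable. By the strong Markov property and Lemma~\ref{standard}, each of
their terms is a nonnegative right-continuous supermartingale, conditionally on
$\F_{\tau_n}$. By optional sampling, the values of $H$ at the trading times form a
nonnegative supermartingale. It eventually equals $W$, since $c(0)=1$ and
$w_i(0,\cdot)=\ell$. Fatou's lemma gives $\E[W]\le H_0$.

\medskip
\emph{Step 2 (one purchase and sale under $\pi^\eps$).} Follow the initial cash and each
initial lot separately. Each becomes a cash amount $K_0$ at a time $t_0$, where $t_0=0$
for the initial cash. Rule~1 prescribes the optimal time of Lemma~\ref{standard}. Hence
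the numbers $\E[c(T-t_0)K_0]$ add up to $H_0$.

Fix one such amount. Let $t_1,t_2,\dots$ be the subsequent selling times and
$K_1,K_2,\dots$ the proceeds. Let $N$ be the first $n$ with $T-t_n\le s^*$. On $\{n<N\}$,
put $s:=T-t_n$. By (c), rule~3 selects a stock $i$ with $B_i(s)=1$, and by (a) this choice
is measurable. Condition on $\F_{t_n}$, and write $Y$ for the price ratios restarted at
$t_n$. Then $\tau:=t_{n+1}-t_n$ is the optimal time for $w_i(s,1+\eps)$, and
$K_{n+1}=K_n\ell(Y^i_\tau)$. Since $J^i_s(\tau,1+\eps)\ge0$, relations \eqref{scaling} and
\eqref{delta} give
\[
J_s^i(\tau,1)\ge-\alpha\eps\hi\,\E[\tau].
\]
Put $\eta:=\eps\hi e^{\hi T}$. Using $e^{\eta\tau}\ge1+\eta\tau$ and
$D_s(\tau)\ell(Y^i_\tau)\ge\alpha e^{-\hi T}$, we obtain
\[
\E\big[e^{\eta\tau}D_s(\tau)\ell(Y^i_\tau)\big]
\ge1+J^i_s(\tau,1)+\eta\alpha e^{-\hi T}\,\E[\tau]\ge1 .
\]
Therefore $Z_n:=e^{\eta t_n}c(T-t_n)K_n$, stopped at $N$, is a submartingale.

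\medskip
\emph{Step 3 (the trades do not accumulate).} By (a), the functions $1/B_i$ extend
continuously to $[0,T]$. So there is a $\delta>0$ with the following property: if
$s\in(0,T]$ and $B_i(s)=1$, then $B_i\le1+\eps/2$ on $[s-\delta,s]\cap(0,T]$. The holding
time in Step~2 thus satisfies $\tau\ge\theta\wedge s$, where
\[
\theta:=\delta\wedge\inf\Big\{t\ge0\ \Big|\ (1+\eps)\min_jY^j_t\le1+\eps/2\Big\}>0 .
\]
If $n+1<N$, then $\tau<s$, and hence $\tau\ge\theta$. By induction,
$\E[e^{-t_n}1_{\{n<N\}}]\le(\E[e^{-\theta}])^n$. As $t_n\le T$, it follows that
$N<\infty$ almost surely. So $\pi^\eps$ is a strategy.

Next, put $Q:=\hi+1$. Optional sampling and $\theta>0$ give
\[
\E\big[e^{-Q\tau}\ell(Y^i_\tau)1_{\{\tau\ge\theta\}}\big]
\le\zeta:=\max_j\E\big[e^{-Q\theta}\ell(Y^j_\theta)\big]
<\max_j\E\big[e^{-\hi\theta}\ell(Y^j_\theta)\big]\le1 .
\]
Hence $\E[e^{-Qt_n}K_n1_{\{n<N\}}]\le\zeta^n\E[K_0]$, and so
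$\E[Z_n1_{\{n<N\}}]\to0$.

\medskip
\emph{Step 4 (conclusion).} Letting $n\to\infty$ in $\E[Z_0]\le\E[Z_{n\wedge N}]$, we get
$\E[Z_0]\le\E[Z_N]$. By (c), $c(T-t_N)K_N=e^{\rho(T-t_N)}K_N$. This is the terminal wealth
generated by the amount $K_0$, and its mean is at least
\[
e^{-\eta T}\E[Z_N]\ge e^{-\eta T}\,\E[c(T-t_0)K_0].
\]
Summing over the initial positions gives $\E[W^\eps]\ge e^{-\eta T}H_0$. Together with
Step~1, and since $\eps$ is arbitrary, this proves \eqref{value} and \eqref{epsopt}. If
$T\le s^*$, then $N=0$ and $\E[W^\eps]=H_0$. This proves~(d).\qed

\subsection{Proof of Proposition~\ref{one}}

(i) By Theorem~\ref{thm}(c), $B(s)=\beta(s)\ge1$ for $s\le s^*$, and $B(s)=1>\beta(s)$
for $s>s^*$. The remaining assertions follow from Theorem~\ref{thm}(a).

\medskip
(ii) By homogeneity, we may take the purchasing price to be $1$ and $X_0=z$. For
$T\le s^*$, the one-sale rule is optimal by Theorem~\ref{thm}(c) and~(d). Let $T>s^*$, put
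$t^*:=T-s^*$, and let $\tau$ be the optimal time for $v(T,z)$. Since $\beta$ is
nonincreasing, $\tau$ is at most the first time at which $zY_t\le\beta(T)$. As
$\beta(T)>0$ and the volatility is positive, $\PP(\tau<t^*)>0$. On this event,
$c(T-\tau)>e^{\rho(T-\tau)}$. Hence $w(T,z)>v(T,z)$, and the one-sale rule is not optimal.

For $z\le1$, we have $w(T,z)=c(T)\ell(z)=w(T,1)\ell(z)$. Now let $z\ge1$, and follow
$\pi^\eps$ on $[0,t^*)$, where the boundary equals $1$. When the price first equals $1$,
the initial lot is replaced by an identical one. Afterwards, a wash sale occurs whenever
the price falls to $1/(1+\eps)$ times the current purchasing price. Each such sale
multiplies the number of shares by $(1+\eps)\ell(1/(1+\eps))=1+\alpha\eps$. Just before
$t^*$, the investor thus holds $(1+\alpha\eps)^n$ shares with purchasing price
$(1+\eps)^{-n}$, where the random integer $n\ge0$ satisfies
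\[
(1+\eps)^{-n-1}\le M\le(1+\eps)^{-n}.
\]
Since $w(s^*,\cdot)=v(s^*,\cdot)$, the value \eqref{H} of this portfolio at $t^*$ is
\[
H^\eps=(1+\alpha\eps)^n(1+\eps)^{-n}\,v\big(s^*,(1+\eps)^nzY_{t^*}\big).
\]
Step~1 of the verification, with $t^*$ added to the trading times, gives
$\E[W^\eps]\le\E[H^\eps]\le w(T,z)$. By \eqref{epsopt}, $\E[H^\eps]\to w(T,z)$ as
$\eps\downarrow0$. Pathwise, $(1+\eps)^{-n}\to M$ and $(1+\alpha\eps)^n\to M^{-\alpha}$.
Moreover, $H^\eps\le e^{\hi s^*}\ell(zY_{t^*}/M)$, which is integrable for a geometric
Brownian motion. Dominated convergence yields \eqref{minimum}.\qed

\end{document}
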